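# How Precisely Must Regularized Regression Be Computed? Sharp Sup-Norm Tolerances for Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers report a gap in the objective, but feature selection needs accurate coefficients. The two are usually linked by restricted strong convexity. We show that for random designs, they are linked by the residual degrees of freedom $\kappa=n-\mathrm{df}$. Consider a smooth convex loss of the residuals, a coercive convex regularizer, noise with a suitably smooth density, and independent rows in which each feature, given the others, is sub-Gaussian with variance at least $\gamma$. With high probability, every vector with gap at most $b$ is within $(1+o(1))\sqrt{2b/(\gamma\kappa)}$ of the minimizer in sup-norm. This requires $\kappa\gg\log(np)$, moderate residuals and tolerances, and a weak form of consistency, but no sparsity. The constant is exact for nonzero lasso solutions with independent standardized features, and a computable stopping rule comes within a factor of about four of the resulting tolerance. For the sparse lasso with Gaussian data, $p\ge2n$, and a precision matrix with bounded absolute row sums, we find the order of the largest tolerance that preserves the sup-norm rate, even for arbitrarily small tuning parameters.

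## I. Introduction

Regularized estimators are computed by iterative solvers, which typically stop when the duality gap falls below a tolerance. Features are then selected by thresholding the output. Thresholding is sensitive to each single coefficient, whereas the gap is one number for the whole vector. Moreover, when there are more parameters than samples, the loss is flat in most directions. So it is not clear what a given tolerance guarantees.

Taheri, Lim, and Lederer [1] propose to choose the tolerance such that the computational error matches the statistical error. This requires converting a gap into a sup-norm error. In this paper, we determine that conversion for linear models with random designs.

### A. Related Work and Contributions

The conversion in [1, Lemma 4] assumes a form of restricted strong convexity in which the usual constant is rescaled by the sparsity $s$. The authors ask whether this rescaling is intrinsic. Their stopping rule also contains unknown design constants.

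Other guarantees for inexact solutions use restricted curvature as well [3], [5]. Recent sup-norm error-bound constants rely on incoherence or on sup-norm curvature of the design [4], as does the statistical bound in [1], [2]. Such conditions can be costly: for Gaussian designs, optimal sup-norm bounds that are uniform over signal and noise need $n\gtrsim s^2$ [6]. For Gaussian designs with $n\asymp p$ and tuning parameters bounded away from zero, near-minimizers of the lasso are known to be close to the minimizer in normalized Euclidean distance [7], [8]. Tuning parameters near zero have been studied for prediction error [14], [15].

We make three contributions.

1. We bound the computational error for general convex regularizers and for designs that may be dependent and discrete (Theorem 1, Corollary 2). Restricted strong convexity is replaced by the scalar condition (2), and no factor of $s$ appears. Under the same condition, we give a stopping rule (Theorem 3).
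2. For separable regularizers and independent standardized features, we find the local shape of the objective along each coordinate. This shows that the constant in our bound is exact (Theorem 4, Corollary 5).
3. For the sparse Gaussian lasso, we give matching upper and lower bounds for all tolerances, without assuming (2) (Theorem 6).

The factor $n-\mathrm{df}$ is familiar from debiasing under Gaussian designs [9]–[11]. A related rescaling occurs in unregularized likelihood ratio tests [13]. The proof of Theorem 6 rotates the noise against one column, an idea used by Bellec and Zhang [10], who also bound the exact, well-tuned lasso in sup-norm. Lemma 7(ii) is an exponential relative of the second-order Stein formula [12] and rests on a change of variables as in [16]. The random probe in our stopping rule is inspired by Monte Carlo SURE [17].

### B. Notation

As in [1], bars mark exact estimators and tildes mark computed ones. We write $X_j$ for the $j$th column of $X$ and $X_{-j}$ for the other columns. Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants.

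We call $F$ *smooth convex* if it is convex and its gradient is 1-Lipschitz. Such functions satisfy
$$F(w')-F(w)-\langle\nabla F(w),w'-w\rangle\ge\tfrac12\|\nabla F(w')-\nabla F(w)\|_2^2.\tag{1}$$

## II. Methodology

### A. Motivation

Consider least squares with $p<n$ and a standard Gaussian design. Moving the $j$th coefficient by $d$ and refitting the others raises the objective by $d^2/(2[(X^\top X)^{-1}]_{jj})$. This is distributed as $d^2\chi^2_{n-p+1}/2$. A gap $b$ therefore permits an error of about $\sqrt{2b/(n-p)}$ in each coefficient.

Strong convexity does not reveal this, since the smallest eigenvalue of $X^\top X$ is only about $(\sqrt n-\sqrt p)^2$. We will see that the coordinatewise formula extends to regularized estimators with arbitrary $p$, once $p$ is replaced by the degrees of freedom.

### B. Statistical Framework

We observe $y=X\beta^*+u$ with $X\in\mathbb R^{n\times p}$ and an arbitrary fixed $\beta^*\in\mathbb R^p$. The objective, its minimum, and the gap are
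$$\ell(\beta):=L(y-X\beta)+R(\beta),\qquad m(y):=\min_\beta\ell(\beta),\qquad\Delta(\beta):=\ell(\beta)-m(y).$$
Every duality gap is an upper bound on $\Delta$. We denote any minimizer by $\bar\beta$.

**Assumption 1 (Objective and noise).** The function $L\ge0$ is smooth convex, and $R:\mathbb R^p\to[0,\infty)$ is convex and coercive. The noise $u$ is independent of $X$ and has density $e^{-W}$. Here, $W:\mathbb R^n\to\mathbb R$ is continuously differentiable and, for some $\sigma>0$,
$$W(v+h)\le W(v)+\langle\nabla W(v),h\rangle+\|h\|_2^2/(2\sigma^2)\qquad\forall\,v,h\in\mathbb R^n.$$

This includes the least-squares and Huber losses with any norm as regularizer. The noise can be $\mathcal N(0,\sigma^2I)$ plus any independent vector. It can also have independent logistic, Student, or Cauchy entries.

**Assumption 2 (Design in direction $a$).** For a fixed $a\ne0$, we have $X=Z+\xi a^\top$ with $(Z,\xi)$ independent of $u$. Given $Z$, the entries of $\xi$ are independent and centered, with $\mathbb E\xi_i^2\ge1$ and $\mathbb E\exp(\xi_i^2/K^2)\le2$ for some $K\ge2$.

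Nothing is assumed about the distribution of $Z$. Except in Theorem 6 and Lemma 10, constants depend only on $K$.

The function $m$ is smooth convex. We set
$$\bar\psi:=\nabla m(y)=\nabla L(y-X\bar\beta),\qquad\kappa:=\operatorname{tr}\nabla^2m(y)\in[0,n],$$
where $\kappa$ exists almost surely. For least squares, $\bar\psi$ is the residual and $\kappa=n-\mathrm{df}$. For the lasso, $\mathrm{df}$ is the rank of the selected columns [18].

Fix a confidence parameter $x\ge1+\log n$. We call a tolerance $b$ and a relative error $\eta$ *admissible for $\rho$* if $\kappa>0$, $b\ge\sigma^2e^{-x}$, $0<\eta\le c$ for a sufficiently small constant $c$, and
$$\frac x\kappa+\frac{x\|\bar\psi\|_2^2}{\sigma^2\kappa^2}+\frac{n\rho^2}{\sigma^2\kappa}+\frac{nb}{\sigma^2\kappa^2}\le\eta^2.\tag{2}$$
The number $\rho$ will be a statistical error. Suppose, for example, that $\kappa\asymp n$ and $\|\bar\psi\|_2^2\lesssim n\sigma^2$. Then we can take $\eta\to0$ as soon as $x\ll n$, $\rho\ll\sigma$, and $b\ll n\sigma^2$.

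### C. Proposed Method and Theoretical Results

Our main result is the following. All proofs are in the Appendix.

**Theorem 1 (Computational bound).** *Under Assumptions 1 and 2, the following holds with probability at least $1-Ce^{-x}$. For all $(b,\eta)$ admissible for $\rho=|\langle a,\bar\beta-\beta^*\rangle|$ and all $\tilde\beta$ with $\Delta(\tilde\beta)\le b$,*
$$|\langle a,\tilde\beta-\bar\beta\rangle|\le(1+C\eta)\sqrt{2b/\kappa}.$$

The bound is uniform in $\tilde\beta$, so it applies to every solver.

**Corollary 2 (Sup-norm).** *Let Assumption 1 hold, and let $X$ have independent rows. Suppose that each $X_{ij}$, given the rest of its row, has variance at least $\gamma>0$ and satisfies $\mathbb E\exp((X_{ij}-\mathbb EX_{ij})^2/(\gamma K^2))\le2$. Then, with probability at least $1-Cpe^{-x}$,*
$$\|\tilde\beta-\bar\beta\|_\infty\le(1+C\eta)\sqrt{2b/(\gamma\kappa)}$$
*for all $(b,\eta)$ admissible for $\rho=\sqrt\gamma\|\bar\beta-\beta^*\|_\infty$ and all $\tilde\beta$ with $\Delta(\tilde\beta)\le b$.*

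The design condition holds, for example, for bounded features whose conditional variances are bounded away from zero. It also holds for any deterministic matrix perturbed by i.i.d. Gaussian entries.

By the corollary, a sup-norm precision $\delta$ calls for a tolerance of about $\gamma\kappa\delta^2/2$. Since $\kappa$ refers to the exact solution, we measure it by perturbing the response.

> **Algorithm 1 (Stopping rule).** Inputs: $\delta$, $\gamma$.
>
> 1. Draw an independent $g\sim\mathcal N(0,I_n)$ and set $y_\pm:=y\pm\sqrt\gamma\,\delta g$.
> 2. Run any solver for the responses $y,y_+,y_-$. Maintain an iterate $\tilde\beta$ for $y$ and lower bounds $m_0\le m(y)$ and $m_\pm\le m(y_\pm)$, such as dual values.
> 3. Return $\tilde\beta$ once $m_++m_--2\ell(\tilde\beta)\ge3(\ell(\tilde\beta)-m_0)$.

**Theorem 3 (Guarantee for Algorithm 1).** *Under the conditions of Corollary 2, the following holds with probability at least $1-Cpe^{-x}$. Suppose that $b:=\gamma\kappa\delta^2/2\ge2\sigma^2e^{-x}$ and that some $(b,\eta)$ is admissible for $\rho=\sqrt\gamma\|\bar\beta-\beta^*\|_\infty$. Then every output satisfies $\|\tilde\beta-\bar\beta\|_\infty\le\delta$. Moreover, the algorithm stops at the latest when $\ell(\tilde\beta)-m_0$ and $m(y_\pm)-m_\pm$ are all at most $b/4$.*

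For separable regularizers, the curvature $\kappa$ is exact, and it also controls the statistical error.

**Theorem 4 (Exact profile and statistical bound).** *Let Assumption 1 hold with $R(\beta)=R_j(\beta_j)+R_{-j}(\beta_{-j})$. Given $X_{-j}$, let the entries of $X_j$ be independent and centered, with variance one and $\mathbb E\exp(X_{ij}^2/K^2)\le2$. Then the following holds with probability at least $1-Ce^{-x}$.*

*(i) If $(b,\eta)$ is admissible for $\rho=|\bar\beta_j-\beta_j^*|$ and $|d|\le2\sqrt{2b/\kappa}$, then*
$$\Big|\min_{\beta:\,\beta_j=\bar\beta_j+d}\Delta(\beta)-\frac{\kappa d^2}2-D_j(d)\Big|\le C\eta b,$$
*where $D_j(d):=R_j(\bar\beta_j+d)-R_j(\bar\beta_j)-\langle X_j,\bar\psi\rangle d$.*

*(ii) Let $\kappa>0$ and $\varepsilon\ge(|\langle X_j,\bar\psi\rangle|+\sqrt x\|\bar\psi\|_2)/\kappa+\sigma\sqrt{x/n}$. If $n\varepsilon(\varepsilon+|\bar\beta_j-\beta_j^*|)\le c\sigma^2\kappa$, then $|\bar\beta_j-\beta^*_j|\le C\varepsilon$.*

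## III. Examples

In the first two examples, $\ell(\beta)=\frac12\|y-X\beta\|_2^2+r\|\beta\|_1$ with a fixed $r>0$. Finite grids of tuning parameters are covered by a union bound.

### A. The Lasso Without Sparsity

Here $|\langle X_j,\bar\psi\rangle|\le r$, so we set
$$\varepsilon:=\frac{r+\sqrt x\,\|y-X\bar\beta\|_2}{\kappa}+\sigma\sqrt{x/n}.$$

**Corollary 5 (Exact conversion).** *Let Assumption 1 hold, and let $X$ have independent centered entries with variance one and $\mathbb E\exp(X_{ij}^2/K^2)\le2$. With probability at least $1-Cpe^{-x}$, the conditions $\kappa>0$ and*
$$n\varepsilon(\varepsilon+\|\bar\beta-\beta^*\|_\infty)\le c\sigma^2\kappa\tag{3}$$
*imply $\|\bar\beta-\beta^*\|_\infty\le C\varepsilon$. If also $\bar\beta\neq0$, they imply for all $b\in[\sigma^2e^{-x},c\sigma^2\kappa^2/n]$ that*
$$\left|\frac{\max_{\Delta(\tilde\beta)\le b}\|\tilde\beta-\bar\beta\|_\infty}{\sqrt{2b/\kappa}}-1\right|\le C\sqrt{\frac{n(\varepsilon^2+b/\kappa)}{\sigma^2\kappa}}.$$

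The computational error thus meets the statistical bound at $b\asymp\kappa\varepsilon^2$. Condition (3) is mild. If $\kappa\asymp n$ and $\varepsilon\asymp\sigma\sqrt{\log p/n}\ll\sigma$, it only excludes statistical errors as large as a multiple of $\sigma\sqrt{n/\log p}$.

### B. The Sparse Lasso With Gaussian Data

We now make all quantities explicit and drop conditions (2) and (3). Define
$$r^*:=\sigma\sqrt{n\log p},\quad\varepsilon^*:=\frac{r+r^*}n,\quad\Lambda:=\sqrt{\log(p/n)},\quad\kappa_0:=\min\Big\{n,\frac{r\sqrt n}{\sigma\Lambda}\Big\}.$$

**Theorem 6 (All tolerances).** *Let $X$ have independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma_{jj}\le1$ and $\|\Sigma\nu\|_\infty\ge\gamma\|\nu\|_\infty$ for all $j,\nu$ and some $\gamma>0$. Let $u\sim\mathcal N(0,\sigma^2I)$ be independent of $X$, and let $\beta^*$ have at most $s\ge1$ nonzero entries. Assume*
$$p\ge2n\qquad\text{and}\qquad s(r+r^*)^2\le c\sigma^2n^2.$$
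*Then the following holds with probability at least $1-1/p$, with constants that depend only on $\gamma$. For all $j$ and all $|\tau|\ge C\varepsilon^*$,*
$$\min_{\beta:\,\beta_j=\beta^*_j+\tau}\Delta(\beta)\asymp\min\{\kappa_0\tau^2,\ r\sqrt n|\tau|/\Lambda\}.\tag{4}$$
*Consequently, for all $b\ge0$,*
$$\varepsilon^*+\max_{\Delta(\tilde\beta)\le b}\|\tilde\beta-\beta^*\|_\infty\asymp\varepsilon^*+\sqrt{\frac b{\kappa_0}}+\frac{b\Lambda}{r\sqrt n}.\tag{5}$$
*If $\kappa_0\ge C\log p$, then also $\kappa\asymp\kappa_0$.*

The covariance condition includes the equicorrelated designs simulated in [1], with $\gamma=(1-\varrho)/2$ for correlation $\varrho$.

By (5), the critical tolerance is
$$b^*:=\kappa_0(\varepsilon^*)^2.$$
Every vector with gap at most $b^*$ has error at most $C\varepsilon^*$. Thresholding at that level recovers the support if the nonzero coefficients exceed $2C\varepsilon^*$ in magnitude. Conversely, for large $M$, the tolerance $Mb^*$ admits a vector with error at least $c\sqrt M\varepsilon^*$.

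If $p\ge n^{1+\alpha}$ for a fixed $\alpha>0$, then
$$b^*\asymp r(r+r^*)/n.$$
In this setting, a tolerance of order $r^2/n$, as used in [1], is optimal for $r\gtrsim r^*$. For smaller $r$, it is stricter than necessary by the factor $r^*/r$. A positive tolerance that does not depend on $r$ loses the guarantee as $r\to0$.

### C. Group Lasso and Nuclear Norm

For a standard Gaussian design, Assumption 2 holds for every unit vector $a$, with $\xi=Xa$. Consider $k$ groups $G^1,\dots,G^k$ of size at most $q$. Applying Theorem 1 to $1/2$-nets of their unit spheres gives
$$\max_j\|\tilde\beta_{G^j}-\bar\beta_{G^j}\|_2\le2(1+C\eta)\sqrt{2b/\kappa}$$
with probability at least $1-Ck5^qe^{-x}$. Here $(b,\eta)$ must be admissible for $\rho=\max_j\|\bar\beta_{G^j}-\beta^*_{G^j}\|_2$.

For $d_1\times d_2$ matrices, a net of $9^{d_1+d_2}$ rank-one directions gives the analogous statement in operator norm.

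## IV. Discussion

Under the stated conditions, the degrees of freedom determine how an objective gap translates into coefficient errors. In particular, the sparsity factor in [1] is not intrinsic for these random designs.

Three limitations remain. First, conditions (2) and (3) involve the unknown statistical error, so the general results are not purely data-driven certificates. Second, Algorithm 1 needs a lower bound on the conditional variances. Third, the proofs use additive noise with a density and therefore do not cover logistic regression.

## Appendix: Proofs

Replacing $y,\beta^*,L,R$ by $y/\sigma$, $\beta^*/\sigma$, $L(\sigma\,\cdot)/\sigma^2$, $R(\sigma\,\cdot)/\sigma^2$, we may assume $\sigma=1$. We may also assume $x\le n$, since otherwise the conditions involving $x$ cannot hold.

**Lemma 7 (Noise).** *Let $u$ be as in Assumption 1, and let $z>0$.*

*(i) For all $h\in\mathbb R^n$ and Borel sets $A$, we have $\mathbb P(u+h\in A)\le e^{\|h\|_2^2/2}\,\mathbb P(u\in A)^{1/2}$.*

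*(ii) Let $G$ be the gradient of a smooth convex function, and let $0<\lambda\le1/2$. With probability at least $1-2e^{-z}$,*
$$|\operatorname{div}G(u)-\langle\nabla W(u),G(u)\rangle|\le\lambda\big(\operatorname{div}G(u)+\|G(u)\|_2^2\big)+z/\lambda.$$

*(iii) With probability at least $1-e^{-z}$, we have $\|\nabla W(u)\|_2^2\le2n+4z$.*

**Proof.** (i) Assumption 1 gives $W(v)+W(v-2h)\le2W(v-h)+\|h\|_2^2$. The likelihood ratio of $u+h$ to $u$ therefore has second moment
$$\int e^{W(v)-2W(v-h)}dv\le e^{\|h\|_2^2}.$$
Apply the Cauchy–Schwarz inequality.

(ii) The maps $v\mapsto v\pm\lambda G(v)$ are Lipschitz and injective. By the area formula,
$$\int\det(I\pm\lambda DG(v))\,e^{-W(v\pm\lambda G(v))}dv\le1.$$
Almost everywhere, $DG$ is symmetric with eigenvalues in $[0,1]$. Hence $\log\det(I\pm\lambda DG)\ge(\pm\lambda-\lambda^2)\operatorname{div}G$. Together with Assumption 1, this yields
$$\mathbb E\exp\Big(\pm\lambda\big(\operatorname{div}G-\langle\nabla W,G\rangle\big)-\lambda^2\big(\operatorname{div}G+\|G\|_2^2\big)\Big)\le1.$$
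Apply Markov's inequality.

(iii) From $\int e^{-W(v-h)}dv=1$, we get $\mathbb Ee^{\langle h,\nabla W(u)\rangle}\le e^{\|h\|_2^2/2}$. Averaging over $h\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|\nabla W(u)\|_2^2/4}\le2^{n/2}$. Apply Markov's inequality again. ∎

The next lemma is the core of the argument. For a convex $\varphi$, we write $\varphi''$ for the second derivative that exists almost everywhere.

**Lemma 8 (Curvature).** *Let $\Phi:\mathbb R^n\times\mathbb R\to\mathbb R$ be deterministic and convex, with every $\Phi(\cdot,t)$ smooth convex. Let $\xi$ be independent of $u$, with entries as in Assumption 2. Let $G$ be the gradient of a smooth convex function that may depend on $\xi$. Set*
$$\bar\psi:=G(u),\quad\kappa:=\operatorname{div}G(u),\quad\varphi(t):=\Phi(u-t\xi,t),\quad\psi_t:=\nabla_w\Phi(u-t\xi,t).$$
*With probability at least $1-Ce^{-x}$, we have $\|\xi\|_2^2\le2K^2n$, and there is a set $N\subset\mathbb R$ of measure $|N|\le e^{-3x}$ with the following property. If $t\notin N$, $0<\eta\le c$, and*
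$$\frac x\kappa+\frac{x\|\bar\psi\|_2^2}{\kappa^2}+\frac{nt^2}\kappa+\frac{n\|\psi_t-\bar\psi\|_2^2}{\kappa^2}\le\eta^2,\tag{6}$$
*then $\varphi''(t)\ge(1-C\eta)\kappa$. If $\Phi$ does not depend on $t$ and all $\mathbb E\xi_i^2=1$, then also $\varphi''(t)\le(1+C\eta)\kappa$.*

**Proof.** Condition (6) forces $|t|\le1$. By Markov's inequality, $\|\xi\|_2^2\le2K^2n$ fails with probability at most $e^{-n}\le e^{-x}$.

*Step 1: A quadratic form.* By Alexandrov's theorem, $\Phi$ has a positive semidefinite Hessian $H(w,t)$ almost everywhere; set $H=0$ elsewhere. Its upper left $n\times n$ block $V(w,t)$ satisfies $0\preceq V\preceq I$ and is almost everywhere the Jacobian of $\nabla_w\Phi(\cdot,t)$. Since $u$ has a density, Fubini's theorem shows that almost surely, for almost all $t$,
$$\varphi''(t)=Q_t(u-t\xi,\xi),\qquad Q_t(w,\xi):=\begin{pmatrix}-\xi\\1\end{pmatrix}^{\!\top}H(w,t)\begin{pmatrix}-\xi\\1\end{pmatrix}.$$

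Fix $(w,t)$. Factorizing $H$ gives $Q_t=\|B\xi-f\|_2^2$ for a vector $f$ and a matrix $B$ with $B^\top B=V$. Thus $Q_t\ge\xi^\top V\xi-\langle B\xi,f/\|f\|_2\rangle^2$, where the last term is omitted if $f=0$.

The Hanson–Wright inequality [19] states that
$$|\xi^\top V\xi-\mathbb E\xi^\top V\xi|\le C(\sqrt z\|V\|_F+z\|V\|_{\rm op})$$
with probability at least $1-2e^{-z}$. Here $\|V\|_F^2\le\operatorname{tr}V\le\mathbb E\xi^\top V\xi$. Together with the sub-Gaussian tail bound for the linear term, we obtain
$$Q_t(w,\xi)\ge\operatorname{tr}V-C\big(\sqrt{z\operatorname{tr}V}+z\big)\tag{7}$$
with probability at least $1-4e^{-z}$. In the special case of the lemma, $f=0$ and $\mathbb E\xi^\top V\xi=\operatorname{tr}V$. We then include the matching upper bound in (7).

*Step 2: Decoupling.* We need (7) at $w=u-t\xi$, which depends on $\xi$. Let $A$ be the set of pairs $(w,\xi)$ for which (7) fails with $z=2K^2nt^2+8x$. By Step 1, $\mathbb P((u,\xi)\in A)\le4e^{-z}$. Lemma 7(i), applied given $\xi$, and Jensen's inequality yield
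$$\mathbb P\big((u-t\xi,\xi)\in A,\ \|\xi\|_2^2\le2K^2n\big)\le e^{K^2nt^2}\cdot2e^{-z/2}=2e^{-4x}.$$

*Step 3: The exceptional set.* Set $v_t:=\operatorname{tr}V(u-t\xi,t)$. Given $\xi$, apply Lemma 7(ii) to $\nabla_w\Phi(\cdot-t\xi,t)$ with $z=5x$ and all powers of two $\lambda\in[1/(2n),1/2]$. There are at most $e^x$ such values. For almost every $t$, with probability at least $1-2e^{-4x}$,
$$|v_t-\langle\nabla W(u),\psi_t\rangle|\le\lambda(v_t+\|\psi_t\|_2^2)+10x/\lambda\qquad\forall\,\lambda\in[1/n,1/2].\tag{8}$$

Let $N$ consist of the $t\in[-1,1]$ for which (8), (7) at $w=u-t\xi$, or the formula for $\varphi''$ fails. By Fubini's theorem and Markov's inequality, $|N|\le e^{-3x}$ with probability at least $1-Ce^{-x}$. With a probability of the same form, (8) also holds for $(\kappa,\bar\psi)$ in place of $(v_t,\psi_t)$, and $\|\nabla W(u)\|_2^2\le6n$.

*Step 4: Comparing the traces.* Let $t\notin N$ satisfy (6), and choose $\lambda:=x/(\eta\kappa)\in[1/n,\eta]$. By (6), the quantities $x/\lambda$, $\lambda\|\bar\psi\|_2^2$, $\lambda\|\psi_t\|_2^2$, and $|\langle\nabla W(u),\psi_t-\bar\psi\rangle|$ are all at most $C\eta\kappa$. The two versions of (8) give $|v_t-\kappa|\le\eta v_t+C\eta\kappa$, and hence $|v_t-\kappa|\le C\eta\kappa$. Finally, (6) gives $z\le C\eta^2\kappa$ in (7), which proves both claims. ∎

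We will use two consequences of admissibility. Let $(b,\eta)$ be admissible for $\rho=|t_0|$, and set $d_0:=\sqrt{2b/\kappa}$. First,
$$|t-t_0|\le2d_0\ \text{ and }\ \|\psi_t-\bar\psi\|_2^2\le16b\quad\Longrightarrow\quad\text{(6) holds with }6\eta.\tag{9}$$
Second, $1\le\kappa\le n$ and $\eta\ge n^{-1/2}$, so that
$$n|N|\le e^{-2x}\le\eta d_0.\tag{10}$$

**Proof of Theorem 1.** Condition on $Z$ and define
$$\Phi(w,t):=\min\{L(w-Zh)+R(\beta^*+h):\langle a,h\rangle=t\}.$$
This function is finite and convex. Inserting a minimizer $h$ for $(w,t)$ gives
$$\Phi(w+w',t)\le\Phi(w,t)+\langle\nabla L(w-Zh),w'\rangle+\|w'\|_2^2/2.$$
Therefore, $\Phi(\cdot,t)$ is smooth convex with gradient $\nabla L(w-Zh)$. The same argument applies to $m$. We use Lemma 8 with $G(v):=\nabla m(X\beta^*+v)$.

Here $\varphi(t)=\min\{\ell(\beta):\langle a,\beta-\beta^*\rangle=t\}$, which is minimal at $t_0:=\langle a,\bar\beta-\beta^*\rangle$. Inequality (1) for $L$ and the optimality condition $X^\top\bar\psi\in\partial R(\bar\beta)$ give
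$$\|\psi_t-\bar\psi\|_2^2\le2(\varphi(t)-\varphi(t_0)).$$

Let $\Delta(\tilde\beta)\le b$, and suppose that $\langle a,\tilde\beta-\bar\beta\rangle\ge0$; the other case is symmetric. Set $d:=\min\{\langle a,\tilde\beta-\bar\beta\rangle,2d_0\}$. By convexity, $\varphi-\varphi(t_0)\le b$ on $[t_0,t_0+d]$, so (9) applies there. Since the singular part of the second derivative is nonnegative,
$$b\ge\int_0^d(d-t)\,\varphi''(t_0+t)\,dt\ge(1-C\eta)\,\kappa\,(d-|N|)_+^2/2.$$
With (10), we obtain $d\le(1+C\eta)d_0<2d_0$. Hence $d=\langle a,\tilde\beta-\bar\beta\rangle$, and the claim follows. ∎

**Proof of Corollary 2.** For each $j$, let $Z$ be $X$ with its $j$th column replaced by $\mathbb E[X_j\mid X_{-j}]$. Assumption 2 then holds with $a=\sqrt\gamma e_j$. Apply Theorem 1 and a union bound. ∎

**Lemma 9 (Parabola).** *Consider the event of Lemma 8 in the special case where $\Phi$ does not depend on $t$ and all $\mathbb E\xi_i^2=1$. Let $\psi_{t_0}=\bar\psi$, and let $(b,\eta)$ be admissible for $\rho=|t_0|$. Then $D(d):=\varphi(t_0+d)-\varphi(t_0)-\varphi'(t_0)d$ satisfies*
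$$|D(d)-\kappa d^2/2|\le C\eta b\qquad\forall\,|d|\le2d_0.$$

**Proof.** The set $J:=\{d:|d|\le2d_0,\ D(d)\le8b\}$ is a closed interval containing zero. By (1), $\|\psi_{t_0+d}-\bar\psi\|_2^2\le2D(d)$, so (9) applies on $J$. The derivative $\varphi'$ is Lipschitz with constant $\|\xi\|_2^2\le Cn$. Integrating twice and using (10), we find for $d\in J$ that
$$|D(d)-\kappa d^2/2|\le C\eta\kappa d^2+Cn|N||d|\le C\eta b.$$
In particular, $D\le5b$ on $J$. By continuity, $J=[-2d_0,2d_0]$. ∎

**Proof of Theorem 3.** Condition on $X$. Apply Lemma 9 with $\Phi(w,t):=m(X\beta^*+w)$, $G:=\nabla_w\Phi$, $\xi:=g$, $t_0:=0$, and $d=\pm\sqrt\gamma\delta=\pm d_0$. This gives
$$|m(y_+)+m(y_-)-2m(y)-2b|\le C\eta b\le b/4.$$

If the algorithm stops, then $3\Delta(\tilde\beta)\le9b/4$. Corollary 2 with tolerance $3b/4$ yields $\|\tilde\beta-\bar\beta\|_\infty\le(1+C\eta)\sqrt{3/4}\,\delta\le\delta$.

If the three gaps are at most $b/4$, the left side of the stopping test is at least $7b/4-b=3b/4$. The right side is at most $3b/4$, so the test is passed. ∎

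**Proof of Theorem 4.** Condition on $X_{-j}$. Use Lemma 8 with $\xi:=X_j$, $G(v):=\nabla m(X\beta^*+v)$, and
$$\Phi(w,t):=\min_h\{L(w-X_{-j}h)+R_{-j}(\beta^*_{-j}+h)\}.$$
The minimum of $\ell$ under $\beta_j=\beta_j^*+t$ equals $\varphi(t)+R_j(\beta_j^*+t)$. Moreover, $\varphi'(t)=-\langle X_j,\psi_t\rangle$, and $\psi_{t_0}=\bar\psi$ for $t_0:=\bar\beta_j-\beta_j^*$. Claim (i) now follows from Lemma 9.

For (ii), suppose that $t_0\ge0$; the other case is symmetric. Set $\Gamma:=\varphi'(t_0)-\varphi'(0)\ge0$. Adding (1) to the same inequality with the arguments exchanged gives
$$\|\psi_t-\bar\psi\|_2^2\le t_0\Gamma\qquad\forall\,t\in[0,t_0].$$
Since $\psi_0$ does not depend on $X_j$, we have $|\varphi'(0)|\le C\sqrt x\|\psi_0\|_2$ with probability at least $1-2e^{-x}$. It follows that $\Gamma\le C\kappa\varepsilon+C\sqrt{xt_0\Gamma}$, and so $\Gamma\le C(\kappa\varepsilon+xt_0)$. The hypothesis and $x\le n\varepsilon^2$ give $xt_0\le\kappa\varepsilon$. Thus $\Gamma\le C_0\kappa\varepsilon$ for a constant $C_0\ge1$.

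Suppose that $t_0>T:=5C_0\varepsilon$. For $t\in[0,T]$, the four terms in (6) are at most $c$, $c$, $25C_0^2c$, and $C_0c$, where $c$ is the constant in the hypothesis. If $c$ is small enough, then $\varphi''\ge\kappa/2$ on $[0,T]\setminus N$. Since $|N|\le\varepsilon\le T/2$, we obtain $\Gamma\ge\kappa T/4>C_0\kappa\varepsilon$, a contradiction. ∎

**Proof of Corollary 5.** Theorem 4(ii) and a union bound give the first claim. Consequently, (2) holds for $\rho=\|\bar\beta-\beta^*\|_\infty$ with $\eta^2=Cn(\varepsilon^2+b/\kappa)/\kappa$. Corollary 2 gives the upper bound.

For the lower bound, choose $j$ with $\bar\beta_j\ne0$. Let $d$ have the sign of $\bar\beta_j$ and magnitude $(1-C'\eta)\sqrt{2b/\kappa}$. Then $D_j(d)=0$. For a large constant $C'$, Theorem 4(i) provides a vector with $\tilde\beta_j=\bar\beta_j+d$ and gap at most $b$. ∎

For Theorem 6, we need three standard properties of Gaussian matrices, which we prove for completeness. The first is a quotient property; compare [21].

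We use two inequalities of Gordon [20]. Let $A$ be an $n\times p_0$ standard Gaussian matrix and $g$ a standard Gaussian vector. For a subset $\mathcal T$ of the unit sphere and a norm $\mathsf N\le\|\cdot\|_2$,
$$\mathbb E\inf_{v\in\mathcal T}\|Av\|_2\ge\sqrt{n-1}-\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle,\qquad\mathbb E\min_{\|z\|_2=1}\mathsf N(A^\top z)\ge\mathbb E\mathsf N(g)-\sqrt n.$$
Both infima are 1-Lipschitz in $A$, so Gaussian concentration applies.

**Lemma 10 (Geometry).** *In the setting of Theorem 6, let $Z$ be $X$ or $X_{-j}$, and let $w$ be independent of $Z$. With probability at least $1-Ce^{-cn}$, for all $z$ and $\nu$,*

*(a) $\|Z^\top z\|_\infty\ge c\Lambda\|z\|_2$;*

*(b) $\sqrt n\|\nu\|_2\le C(\|Z\nu\|_2+\Lambda\|\nu\|_1)$;*

*(c) $|\langle w,Z\nu\rangle|\le\|w\|_2(\|Z\nu\|_2/10+C\Lambda\|\nu\|_1)$.*

**Proof.** The hypotheses allow us to assume that $n$ is large. Write $Z=A\Sigma_0^{1/2}$ with $p_0$ columns, and set $\zeta:=\Sigma_0^{1/2}g$. Applying the covariance condition to eigenvectors of $\Sigma$ shows that $\Sigma_0\succeq\gamma I$.

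*Claims (b) and (c).* Let $\vartheta:=C\Lambda$, and let $\mathsf D(g)$ be the distance from $g$ to $\Sigma_0^{-1/2}[-\vartheta,\vartheta]^{p_0}$. For large $C$,
$$\mathbb E\mathsf D(g)^2\le\gamma^{-1}\sum_i\mathbb E(|\zeta_i|-\vartheta)_+^2\le2pe^{-\vartheta^2/2}/\gamma\le n/2500.$$
Moreover,
$$|\langle\zeta,\nu\rangle|\le\vartheta\|\nu\|_1+\mathsf D(g)\|\Sigma_0^{1/2}\nu\|_2.\tag{11}$$
Apply Gordon's first inequality to the unit vectors $\Sigma_0^{1/2}\nu$ with $\vartheta\|\nu\|_1\le\sqrt n/10$. With the stated probability, all of them satisfy $\|Z\nu\|_2\ge\sqrt n/2$. By homogeneity,
$$\sqrt n\|\Sigma_0^{1/2}\nu\|_2\le2\|Z\nu\|_2+10\vartheta\|\nu\|_1\qquad\forall\,\nu,$$
which gives (b). For $g=A^\top w/\|w\|_2$, concentration gives $\mathsf D(g)\le\sqrt n/20$. Combining (11) with the last display proves (c).

*Claim (a).* With the stated probability, the smallest singular value of $A$ is at least $\sqrt{p_0}/5$. Then $\|Z^\top z\|_\infty\ge\sqrt\gamma\|z\|_2/5$, which suffices if $p/n$ is bounded.

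For large $p/n$, write $\zeta=\sqrt\gamma g'+\zeta'$ with $g'$ standard Gaussian and $\zeta'$ centered and independent of $g'$. Set $\nu_i^\circ:=\operatorname{sign}(g_i')\mathbf 1\{|g_i'|>\Lambda\}$. Then $k:=\mathbb E\|\nu^\circ\|_1\ge n$, and
$$\mathbb E\langle\zeta,\nu^\circ\rangle\ge\sqrt\gamma\Lambda k,\qquad\mathbb E\|\Sigma_0^{1/2}\nu^\circ\|_2^2\le k,\qquad\mathbb E\|\nu^\circ\|_1^2\le2k^2.$$
Consider the norm
$$\mathsf N(g):=\sup_{\nu\ne0}\frac{\langle g,\Sigma_0^{1/2}\nu\rangle}{\|\Sigma_0^{1/2}\nu\|_2+\|\nu\|_1/\sqrt k}\le\|g\|_2.$$
The Cauchy–Schwarz inequality and $\operatorname{Var}\mathsf N(g)\le1$ give $\mathbb E\mathsf N(g)\ge\sqrt{\gamma k}\,\Lambda/3-1$. By Gordon's second inequality, all unit vectors $z$ satisfy
$$\sqrt k\|Z^\top z\|_\infty\ge\mathsf N(A^\top z)\ge\sqrt{\gamma k}\,\Lambda/6$$
with the stated probability. ∎

**Proof of Theorem 6.** The constant $c$ in the hypothesis is chosen last. The hypothesis implies
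$$s\log p\le cn\qquad\text{and}\qquad r\sqrt{s/n}\le\sqrt c\,\min\{\sqrt n,r/\Lambda\}.\tag{12}$$

*Step 1: Removing one column.* Fix $j$ and set $Z:=X_{-j}$. Write $X_j=Z\theta+\sqrt{\gamma_j}\xi$, where $\xi$ is standard Gaussian and independent of $(Z,u)$. Here $\gamma_j=1/(\Sigma^{-1})_{jj}\in[\gamma,1]$ and $1+\|\theta\|_1=\gamma_j\|\Sigma^{-1}e_j\|_1\le1/\gamma$. Define
$$F(w):=\min_\nu\{\tfrac12\|w-Z\nu\|_2^2+r\|\beta^*_{-j}+\nu\|_1\},\qquad f(t):=F(u-t\xi).$$
Let $P(t)$ be the minimum of $\ell$ under $\beta_j=\beta_j^*+\tau$, where $\tau=t/\sqrt{\gamma_j}$. Substituting $\nu=\beta_{-j}-\beta_{-j}^*+\tau\theta$ shows that
$$|P(t)-P(0)-f(t)+f(0)|\le Cr|t|.\tag{13}$$

*Step 2: Residuals.* Set $w:=u-t\xi$, $\mu:=\sqrt{1+t^2}$, and $M:=\min\{\|w\|_2,r/\Lambda\}$. We show that with probability at least $1-Ce^{-c'n}$, for all $t$,
$$\|w\|_2\asymp\mu\sqrt n,\qquad\|\nabla F(w)\|_2\le CM,\qquad\langle w,\nabla F(w)\rangle\asymp\|w\|_2M.\tag{14}$$
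With that probability, both singular values of the matrix $(u,\xi)$ lie in $[0.9\sqrt n,1.1\sqrt n]$, and Lemma 10 holds for $u$ and for $\xi$. This gives the first claim. It also gives $\|u\|_2+|t|\|\xi\|_2\le2\|w\|_2$, so Lemma 10(c) holds for all these $w$ with an extra factor of two.

Let $w'$ be the positive multiple of $w$ with norm $c_0M$, for a small constant $c_0\le1$. Let $\nu$ be a minimizer in $F(w')$. The optimality condition and Lemma 10(b), (c) give
$$\begin{aligned}\|Z\nu\|_2^2+r\|\nu\|_1&\le\langle w',Z\nu\rangle+2r\sqrt s\|\nu\|_2\\&\le\big(\|w'\|_2/5+Cr\sqrt{s/n}\big)\|Z\nu\|_2+C\Lambda\big(\|w'\|_2+r\sqrt{s/n}\big)\|\nu\|_1.\end{aligned}$$
By (12) and the choice of $c_0$, the last term is at most $r\|\nu\|_1$. Using (12) again, we get $\|Z\nu\|_2\le\|w'\|_2/2$. Since $\nabla F(w')=w'-Z\nu$, monotonicity of the gradient yields
$$\langle w,\nabla F(w)\rangle\ge\langle w,\nabla F(w')\rangle\ge c_0\|w\|_2M/2.$$
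The Lipschitz property gives $\|\nabla F(w)\|_2\le\|\nabla F(w')\|_2+\|w-w'\|_2\le2\|w\|_2$. Finally, $\|Z^\top\nabla F(w)\|_\infty\le r$ and Lemma 10(a) give $\|\nabla F(w)\|_2\le Cr/\Lambda$. This proves (14).

*Step 3: Slopes.* For fixed $t$, the vector $\xi':=(\xi+tu)/\mu$ is standard Gaussian and independent of $(Z,w)$. Since $\xi=\xi'/\mu-tw/\mu^2$,
$$f'(t)=\frac t{\mu^2}\langle w,\nabla F(w)\rangle-\frac1\mu\langle\xi',\nabla F(w)\rangle.$$
Let $t_1:=C_1\sqrt{\log p/n}$. With probability at least $1-4p^{-4}$,
$$|\langle\xi',\nabla F(w)\rangle|\le3\cdot2^i\sqrt{\log p}\,\|\nabla F(w)\|_2$$
at all points $t=\pm2^it_1$, $i=0,1,\dots$. For large $C_1$, (14) shows that the first term of $f'$ dominates at these points. Hence
$$\operatorname{sign}(t)f'(t)\asymp\chi(|t|),\qquad\chi(t):=t\min\Big\{n,\frac{r\sqrt n}{\Lambda\sqrt{1+t^2}}\Big\}.$$
Both $f'$ and $\chi$ are nondecreasing, and $\chi(2t)\le2\chi(t)$ for $t\ge0$. The relation therefore extends to all $|t|\ge t_1$, while $|f'|\le C\chi(t_1)$ on $[-t_1,t_1]$. Integrating gives $f(t)-f(0)\asymp|t|\chi(|t|)$ for $|t|\ge Ct_1$.

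*Step 4: Conclusion.* Let $t_2:=C_2\varepsilon^*$ with $C_2$ large. For $t\ge t_2$, (12) gives $\chi(t)/r\ge\min\{C_2,c^{-1/2}\}/\sqrt2$. The error in (13) can thus be absorbed:
$$P(t)-P(0)\asymp|t|\chi(|t|)\qquad\forall\,|t|\ge t_2.$$
In particular, any minimizer $t_0$ of $P$ lies in $(-t_2,t_2)$. By convexity,
$$0\le P(0)-P(t_0)\le P(-t_0)-P(0)\le Ct_2\chi(t_2).$$
Since $t\chi(t)\asymp\min\{\kappa_0t^2,r\sqrt nt/\Lambda\}$ for $t\ge0$, this proves (4). Inverting (4) gives (5).

For the last claim, repeat Step 2 with $Z=X$, the full vector $\beta^*$, and $w=u$. It gives $\langle u,\bar\psi\rangle\asymp\kappa_0$ and $\|\bar\psi\|_2^2\le C\kappa_0$. Lemma 7(ii), with a small constant $\lambda$ and $z=4\log p$, then yields $\kappa\asymp\kappa_0$ if $\kappa_0\ge C\log p$.

By (12), the failure probabilities for all $j$ and for this last claim sum to at most $1/p$. ∎
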